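\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\Hs}{\mathfrak{Hess}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\e}{\epsilon}

\begin{document}
\title[Limits of information Gamma calculus]{Limits of information Gamma calculus:
Lower bounds and Gaussian isoperimetry on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feng and Li prove contraction of the relative Fisher information for non-reversible
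diffusions from the positivity of a tensor that contains no derivative of the
non-gradient drift. The tensor subtracts two quadratic terms in this drift: a transverse
one with coefficient $1/8$ and a longitudinal one with coefficient $(d-1)/4$. We study how
far these coefficients can be lowered, on bounded smooth convex domains of $\R^d$,
$d\ge2$, with the non-gradient drift tangent to the boundary. For Fisher information
contraction, $1/8$ is optimal in every dimension, and both coefficients are optimal in the
plane. For $d\ge3$, if $1/8$ is kept, the longitudinal coefficient cannot be lowered by
more than $9/64$. For functional inequalities the transverse term can be deleted: the
resulting condition implies the Gaussian isoperimetric and log-Sobolev inequalities with
no loss in the constant. If the longitudinal coefficient is then lowered by more than
$1/4$, the condition gives no lower bound on the log-Sobolev constant at all.
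\end{abstract}
\maketitle

\section{Introduction}
Pointwise curvature conditions are a main source of explicit convergence rates for
diffusion processes, and of functional inequalities for their invariant distributions
\cite{BE,BGL}. We consider the stochastic differential equation (SDE)
\[
dX_t=-\big(\nabla U(X_t)+\gamma(X_t)\big)dt+\sqrt2\,dB_t,
\qquad \nabla\cdot(e^{-U}\gamma)=0,
\]
in dimension $d\ge2$. Its invariant distribution is $\pi\propto e^{-U}$.

When $\gamma=0$, the SDE is reversible. The Bakry--\'Emery condition
$\nabla^2U\succeq\lambda\Id$ then contracts the relative Fisher information at rate
$2\lambda$. It also implies the log-Sobolev inequality \cite{BE} and the Gaussian
isoperimetric inequality \cite{BL}. For $\gamma\neq0$, Arnold and Carlen \cite{AC,ACJ}
replace $\nabla^2U$ by the symmetric part of $\nabla^2U-\nabla\gamma$. The information
Gamma calculus of Feng and Li \cite{FL} produces a different tensor, in which $\gamma$ is
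not differentiated. On a unit vector $v$ it equals
\begin{equation}\label{intro}
\nabla^2U(v,v)-(\nabla U\cdot v)(\gamma\cdot v)
-\alpha\big(|\gamma|^2-(\gamma\cdot v)^2\big)-\beta(\gamma\cdot v)^2,
\qquad \alpha=\frac18,\quad\beta=\frac{d-1}{4}.
\end{equation}
The two coefficients come from completing a square at each point. This step ignores all
further integrations by parts, so one may expect smaller coefficients to work, perhaps even
dimension-free ones.

This paper shows how much room there is within the family \eqref{intro}. We work on bounded
smooth convex domains, with $\gamma$ tangent to the boundary. For Fisher information there
is almost no room. The value $\alpha=1/8$ is optimal for every $d\ge2$, and
$\beta=(d-1)/4$ is optimal for $d=2$. For $d\ge3$ and $\alpha=1/8$, it is optimal up to an
additive $9/64$. For functional inequalities there is more. The choice $\alpha=0$,
$\beta=(d-1)/4$ already implies Gaussian isoperimetry, which is stronger than the
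log-Sobolev inequality. In the other direction, all control of the log-Sobolev constant is
lost when $\alpha=0$ and $\beta<(d-2)/4$. It is also lost when $\alpha>0$ is fixed and
$\beta<d/4-C_\alpha d^{2/3}$, and when $\alpha<0$ and $d\ge3$.

Among earlier works, \cite{AC,ACJ} introduce the use of a non-gradient drift to bound the
log-Sobolev constant of a given $\pi$. The calculus of \cite{FL} is extended to degenerate
SDEs in \cite{FL2}, which also interpolates between the two tensors above, and to
time-dependent SDEs in \cite{FZL}. Perturbative criteria for non-explicit invariant
distributions appear in \cite{MW}. These works give sufficient conditions. We know of no
earlier lower bound on the coefficients in \eqref{intro}, and of no isoperimetric
consequence of its positivity. Our isoperimetric proof follows Gromov's method \cite{Gr},
as developed for densities by Bayle, Morgan \cite{Mo} and E.~Milman \cite{Mi}. The added
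observation is that the drift terms of \eqref{intro} complete a square with the mean
curvature. Our counterexamples use second-order correctors, a device familiar from
periodic homogenization \cite{BLP}.

Section \ref{sec2} states the results. Sections \ref{sec3} and \ref{sec4} construct the
counterexamples for Fisher information and for the log-Sobolev inequality. Section
\ref{sec5} proves the isoperimetric inequality, and Section \ref{sec6} gives two examples.
The appendix derives the dissipation identity with its boundary term.

\section{Main result}\label{sec2}
\subsection{Notations}
Throughout, $d\ge2$. A \emph{system} is a triple $(\Omega,U,\gamma)$ of the following kind.
The set $\Omega\subset\R^d$ is bounded, open and convex, with smooth boundary and outer
normal $\mathsf n$. The potential $U$ and the vector field $\gamma$ are smooth on
$\overline\Omega$. The probability density $\pi\propto e^{-U}$ on $\Omega$ satisfies
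\begin{equation}\label{div}
\nabla\cdot(\pi\gamma)=0\ \text{ in }\Omega,\qquad
\gamma\cdot\mathsf n=0\ \text{ on }\partial\Omega.
\end{equation}
With normal reflection at the boundary, the density $p_t$ of $X_t$ solves
\begin{equation}\label{FPE}
\partial_tp=\nabla\cdot\Big(p\nabla\log\frac p\pi\Big)+\nabla\cdot(p\gamma),
\qquad \partial_{\mathsf n}\frac p\pi=0\ \text{ on }\partial\Omega .
\end{equation}
We call a positive initial density $p_0$ \emph{regular} if the solution is smooth on
$[0,\infty)\times\overline\Omega$. This holds when $p_0/\pi$ is smooth and constant near
$\partial\Omega$, since all compatibility conditions are then satisfied. Write
\[
\cI(p\|\pi)=\int_\Omega\Big|\nabla\log\frac p\pi\Big|^2p\,dx
=4\int_\Omega\Big|\nabla\sqrt{\frac p\pi}\Big|^2\pi\,dx,\qquad
\KL(p\|\pi)=\int_\Omega p\log\frac p\pi\,dx.
\]
The log-Sobolev constant $\rho(\pi)$ is the largest $\rho$ such that
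$2\rho\,\KL(p\|\pi)\le\cI(p\|\pi)$ for all $p$.

\subsection{Main results}
\begin{definition}
For $\alpha,\beta\in\R$ and $v\in\R^d$, let
\[
\fR_{\alpha,\beta}(v,v)=\nabla^2U(v,v)-(\nabla U\cdot v)(\gamma\cdot v)
-\alpha\big(|\gamma|^2|v|^2-(\gamma\cdot v)^2\big)-\beta(\gamma\cdot v)^2 .
\]
The Feng--Li tensor is $\fR=\fR_{1/8,(d-1)/4}$. A pair $(\alpha,\beta)$ is \emph{valid in
dimension $d$} if, for every system in $\R^d$ and every $\lambda>0$, the condition
$\fR_{\alpha,\beta}\succeq\lambda\Id$ on $\Omega$ implies
\begin{equation}\label{decay}
\cI(p_t\|\pi)\le e^{-2\lambda t}\cI(p_0\|\pi)
\qquad\text{for all $t\ge0$ and all regular $p_0$.}
\end{equation}
\end{definition}

The argument of \cite[Theorem 1]{FL} shows that every pair with $\alpha\ge1/8$ and
$\beta\ge(d-1)/4$ is valid; see \eqref{identity} below. Our first theorem goes in the
converse direction.

\begin{theorem}[Lower bounds for Fisher information dissipation]\label{thm1}\
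\begin{itemize}
\item[(i)] In every dimension $d\ge2$, no pair with $\alpha<\frac18$ is valid, however
large $\beta$ is.
\item[(ii)] In dimension $2$, a pair is valid if and only if $\alpha\ge\frac18$ and
$\beta\ge\frac14$.
\item[(iii)] In dimension $d\ge3$, the pair $(\frac18,\beta)$ is not valid if
$\beta<\frac{d-1}4-\frac9{64}$.
\end{itemize}
\end{theorem}

The functional inequalities of \cite{FL} can nevertheless be improved in both hypothesis
and conclusion. Let $G$ be the standard normal distribution function and
$\mathcal U=G'\circ G^{-1}$. For a set $E$ of finite perimeter with reduced boundary
$\partial^*E$, let $\Per(E)=\int_{\partial^*E\cap\Omega}\pi\,d\mathcal H^{d-1}$.

\begin{theorem}[Gaussian isoperimetry]\label{thm2}
Let $(\Omega,U,\gamma)$ be a system, and let $\zeta$ be any second smooth field satisfying
\eqref{div}, for instance $\zeta=0$. Suppose that $\lambda>0$ and
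\begin{equation}\label{C}
\fR_{0,(d-1)/4}-\tfrac12\big(\nabla\zeta+\nabla\zeta^{\mathsf T}\big)\succeq\lambda\Id
\quad\text{on }\Omega.
\end{equation}
Then every $E\subset\Omega$ of finite perimeter satisfies
\begin{equation}\label{iso}
\Per(E)\ge\sqrt\lambda\;\mathcal U(\pi(E)).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm2}, $\rho(\pi)\ge\lambda$. Moreover
$\KL(p_t\|\pi)\le e^{-2\lambda t}\KL(p_0\|\pi)$ for every regular $p_0$.
\end{corollary}

The last theorem limits any further improvement, even one that accepts an arbitrary loss in
the constant.

\begin{theorem}[Failure of the log-Sobolev bound]\label{thm3}
Let $d\ge2$ and $\alpha,\beta\in\R$. Suppose that, for some $a>0$,
\begin{equation}\label{threshold}
4\beta<d-1-(1+a^2)^2-\alpha\Big(4a^2+\frac{8(d-2)}{a^2}\Big).
\end{equation}
Then there are systems in $\R^d$ with $\fR_{\alpha,\beta}\succeq\Id$ and $\rho(\pi)$
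arbitrarily small. This applies in each of the following cases:
\begin{itemize}
\item[(i)] $\alpha<0$, $d\ge3$, and $\beta$ is arbitrary;
\item[(ii)] $\alpha=0$ and $\beta<\frac{d-2}4$;
\item[(iii)] $\alpha>0$ and $4\beta<d-(5+12\alpha)d^{2/3}$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the Feng--Li statement]
We use the tensor that results from the completion of squares in \cite{FL} and appears in
the example there. In Definition 1 of that paper, the matrix $A$ is printed with the
opposite sign. We also make two boundary assumptions explicit. Tangency of $\gamma$ makes
$\pi$ invariant, and convexity of $\Omega$ gives the boundary term in \eqref{identity} a
sign. All our counterexamples satisfy both assumptions.
\end{remark}

\begin{remark}[Comparison with the Arnold--Carlen tensor]
For $\gamma=0$, condition \eqref{C} is the Arnold--Carlen condition for the drift $\zeta$,
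a case accessible to the semigroup method of \cite{BL}. The new case is $\gamma\ne0$.
Combining the two tensors is proposed in \cite[Remark 3]{FL}, and is done in \cite{FL2} for
multiples of a single field. In \eqref{C} the two fields are unrelated and the transverse
term is absent.
\end{remark}

\begin{remark}[Comparison with curvature-dimension conditions]
For $\beta>0$, maximizing over $\gamma$ gives
$\fR_{0,\beta}\preceq\nabla^2U+\frac1{4\beta}\nabla U\otimes\nabla U$. The right side is the
Bakry--\'Emery tensor of effective dimension $N=d-4\beta$. Thus the Feng--Li coefficient
corresponds to the endpoint $N=1$ studied by Wylie \cite{Wy}, and Theorem \ref{thm3}(ii)
corresponds to $N>2$.
\end{remark}

\begin{remark}
Since $\frac d{dt}\KL=-\cI$ along \eqref{FPE}, a bound
$\cI(p_t\|\pi)\le Ce^{-2rt}\cI(p_0\|\pi)$ implies $\rho(\pi)\ge r/C$. Under
\eqref{threshold}, the condition $\fR_{\alpha,\beta}\succeq\Id$ therefore yields no such
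bound with $C$ and $r>0$ depending only on $d,\alpha,\beta$.
\end{remark}

\begin{remark}
We do not determine the exact longitudinal threshold in all cases. For \eqref{decay} with
$d\ge3$ and $\alpha=1/8$, a window of length $9/64$ remains. For the log-Sobolev inequality
with $\alpha=0$, the window $\frac{d-2}4\le\beta<\frac{d-1}4$ remains.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec3}
\subsection{Motivation}
Let $p_0$ be regular and $f=\log(p_t/\pi)$. The information Gamma calculus gives
\begin{equation}\label{identity}
-\frac12\frac d{dt}\cI(p_t\|\pi)
=\int_\Omega\Big(\|\Hs f\|_{\mathrm F}^2+\fR(\nabla f,\nabla f)\Big)p_t\,dx
+\int_{\partial\Omega}\mathrm{II}(\nabla f,\nabla f)\,p_t\,d\mathcal H^{d-1}.
\end{equation}
Here $\mathrm{II}\succeq0$ is the second fundamental form of $\partial\Omega$, and
\[
\Hs f=\nabla^2f+\tfrac12(\gamma\cdot\nabla f)\Id
-\tfrac14(\gamma\otimes\nabla f+\nabla f\otimes\gamma).
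\]
A counterexample should have $\Hs f$ small, with $\nabla f$ close to the lowest
eigendirection of $\fR_{\alpha,\beta}$. Both hold exactly when $\pi$ is Gaussian,
$\gamma=0$, and $f$ is linear in the direction of largest variance. We perturb this
configuration in three steps.
\begin{itemize}
\item We expand the tensor to second order in the size of the drift.
\item We reduce the construction to the sign of one quadratic form.
\item We evaluate this form on explicit polynomials.
\end{itemize}

\noindent\textbf{Notations:} Write $x=(s,w)\in\R\times\R^{d-1}$. Subscripts $s$ denote
derivatives. For a positive definite matrix $K$ and a function $V(s)$, put
\[
W(w)=\tfrac12Kw\cdot w,\qquad U_0=V+W.
\]
Let $\E$ be the expectation under the Gaussian density proportional to $e^{-W}$. For a
field $\Xi(s,w)\in\R^{d-1}$, define
\[
\delta\Xi=\nabla_w\cdot\Xi-Kw\cdot\Xi,\qquad
\mathcal D\Xi=\big(\delta\Xi,\ V'\Xi-\Xi_s\big)\in\R\times\R^{d-1}.
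\]
A direct computation gives $\nabla\cdot(e^{-U_0}\mathcal D\Xi)=0$.

\subsection{Expansion of the tensor}
Given functions $\Phi,\Psi$ and fields $\Xi_1,\Xi_2$, set
\begin{equation}\label{ansatz}
U=U_0+\e\Phi+\e^2\Psi,\qquad
\gamma=e^{U-U_0}\big(\e\,\mathcal D\Xi_1+\e^2\,\mathcal D\Xi_2\big).
\end{equation}
Then $\nabla\cdot(e^{-U}\gamma)=0$ exactly. Write $\mathcal D\Xi_1=(g,\xi)$ and
$g_2=\delta\Xi_2$. The first component of $\gamma$ is $\e g+\e^2(\Phi g+g_2)+O(\e^3)$.
Hence, on compact sets, the blocks of $\fR_{\alpha,\beta}$ are
\begin{equation}\label{blocks}
\begin{aligned}
\fR_{\alpha,\beta}^{ss}&=V''+\e(\Phi_{ss}-V'g)+\e^2(\Psi_{ss}-V'g_2-M)+O(\e^3),\\
\fR_{\alpha,\beta}^{sw}&=\e c+O(\e^2),\qquad\qquad
\fR_{\alpha,\beta}^{ww}=K+O(\e),
\end{aligned}
\end{equation}
where
\[
M=V'\Phi g+\Phi_sg+\alpha|\xi|^2+\beta g^2,\qquad
c=\nabla_w\Phi_s-\tfrac12gKw-\tfrac12V'\xi .
\]
The first-order term of $\fR^{ss}_{\alpha,\beta}$ vanishes when $\Phi_{ss}=V'g$. For $V=as$
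this equation has solutions that are exponential in $s$.

\begin{definition}
A \emph{mode} consists of $K\succ0$, $a>0$, $\mu\in\mathbb C\setminus\{0\}$, and a field
$\hat\Xi\colon\R^{d-1}\to\mathbb C^{d-1}$ that is polynomial, or smooth with compact
support. Its amplitudes are
\[
\hat g=\delta\hat\Xi,\qquad \hat\xi=(a-\mu)\hat\Xi,\qquad \hat F=\frac a\mu\hat g,\qquad
\hat c=\nabla\hat F-\frac12\hat gKw-\frac a2\hat\xi .
\]
The mode is \emph{real} if $\mu$ and $\hat\Xi$ are real.
\end{definition}

These are the coefficients of $e^{\mu s}$ in $g$, $\xi$, $\Phi_s$ and $c$, when $V=as$,
$\Xi_1=e^{\mu s}\hat\Xi$ and $\Phi=\mu^{-1}e^{\mu s}\hat F$.

\subsection{From real modes to counterexamples}
\begin{lemma}\label{lem1}
Suppose that a real mode with $a\ne2\mu$ and a real polynomial $\hat\psi(w)$ satisfy
\begin{multline*}
\mathcal Q:=\E\Big[(\mu^2\hat\psi)^2+2\big|\mu\nabla\hat\psi-\tfrac14\hat\xi\big|^2
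+\big\|\nabla^2\hat\psi+\tfrac12\hat g\,\Id\big\|_{\mathrm F}^2
+\big|K^{-1/2}(\hat c+K\nabla\hat\psi)\big|^2\Big]\\
+\big(\alpha-\tfrac18\big)\E|\hat\xi|^2+\big(\beta-\tfrac{d-1}4\big)\E\hat g^2<0 .
\end{multline*}
Then $(\alpha,\beta)$ is not valid in dimension $d$.
\end{lemma}

\begin{proof}
Multiply $\hat\Xi$ and $\hat\psi$ by a smooth cutoff at a large radius, and recompute the
amplitudes. By dominated convergence $\mathcal Q$ stays negative. So we may assume that both
have compact support.

\emph{Step 1: localization in $s$.} Let $m=a-2\mu\ne0$. Fix a nonzero
$\chi\in C_c^\infty(-1,1)$. For $T>0$ and $0\le\lambda<\min\{a/T,\lambda_{\min}(K)\}$, put
$K_\lambda=K-\lambda\Id$, $\phi(s)=e^{\mu s}\chi(s/T)$, and
\[
V=as+\frac\lambda2s^2,\qquad \Phi=\frac\phi\mu\hat F,\qquad
\Xi_1=\frac{a\phi''}{\mu^2V'}\hat\Xi,\qquad \psi=\phi\hat\psi .
\]
Since $V'>0$ on $[-T,T]$, the last three objects are smooth and compactly supported. They
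satisfy $\Phi_{ss}=V'g$. Define
\begin{multline*}
Q=\psi_{ss}^2+2\big|\nabla_w\psi_s-\tfrac14\xi\big|^2
+\big\|\nabla_w^2\psi+\tfrac12g\,\Id\big\|_{\mathrm F}^2
+\big|K_\lambda^{-1/2}(c+K_\lambda\nabla_w\psi)\big|^2\\
+\big(\alpha-\tfrac18\big)|\xi|^2+\big(\beta-\tfrac{d-1}4\big)g^2 .
\end{multline*}
For $\lambda=0$ we have $e^{ms-U_0}=e^{-2\mu s-W}$. Also
$\phi^{(j)}=\mu^je^{\mu s}(\chi(s/T)+O(1/T))$ on $[-T,T]$ for $j\le3$. Hence, for
$\lambda=0$ and $T\to\infty$,
\[
\int_{\R^d}Qe^{ms-U_0}dx=T\mathcal Q\int\chi^2ds\int e^{-W}dw+O(1).
\]
Fix $T$ so that this is negative. By continuity, fix a small $\lambda>0$ for which still
\begin{equation}\label{neg}
\int_{\R^d}Qe^{ms-U_0}dx<0 .
\end{equation}

\emph{Step 2: the system.} Take $\Xi_2=0$, and define $\Psi$ by
\[
\Psi_{ss}=M+K_\lambda^{-1}c\cdot c,\qquad \Psi=0\ \text{ for }s\le-T .
\]
Then $\Psi$ and its derivatives are $O(1+|s|)$. Let $R=\log(1/\e)$ and $\Omega=\{|x|<R\}$.
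The field $\gamma$ in \eqref{ansatz} is supported in a fixed compact set, so
$(\Omega,U,\gamma)$ is a system for small $\e$. Outside a fixed compact set,
$\fR_{\alpha,\beta}=\nabla^2U_0+\e^2\nabla^2\Psi$. There $\Psi_{ss}=0$,
$\nabla_w\Psi_s=O(1)$ and $\nabla_w^2\Psi=O(R)$. So \eqref{blocks} holds uniformly on
$\Omega$. For $v=(v_0,v')$ it gives
\begin{equation}\label{square}
\fR_{\alpha,\beta}(v,v)-\lambda|v|^2
=\big|K_\lambda^{-1/2}(\e v_0c+K_\lambda v')\big|^2+O(\e)\big(\e^2v_0^2+|v'|^2\big).
\end{equation}
Up to a constant factor, $|v'|^2$ is bounded by the square in \eqref{square} plus
$\e^2v_0^2$. Therefore, for small $\e$,
\[
\fR_{\alpha,\beta}\succeq\lambda_\e\Id\ \text{ on }\Omega,\qquad
\lambda_\e:=\lambda-C\e^3>0 .
\]

\emph{Step 3: the initial density.} Let $0\le\theta\le1$ be smooth, compactly supported in
the unit ball, and equal to $1$ for $|x|\le1/2$. Put
\[
f=m\,\theta(x/R)\,(s+\e\psi),\qquad p_0\propto e^{f-U}.
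\]
This density is regular, and the boundary term of \eqref{identity} vanishes at $t=0$. For
$|x|\le R/2$ we have $\nabla f=m(1+\e\psi_s,\e\nabla_w\psi)$ and
\[
\Hs f=m\e\begin{pmatrix}\psi_{ss}&(\nabla_w\psi_s-\frac14\xi)^{\mathsf T}\\
\nabla_w\psi_s-\frac14\xi&\nabla_w^2\psi+\frac12g\,\Id\end{pmatrix}+O(\e^2).
\]
Combine this with \eqref{square} and the formula for $\fR-\fR_{\alpha,\beta}$. Uniformly for
$|x|\le R/2$,
\[
Y:=\|\Hs f\|_{\mathrm F}^2+\fR(\nabla f,\nabla f)-\lambda_\e|\nabla f|^2
=m^2\e^2Q+O(\e^3),
\]
and $e^{f-U}=e^{ms-U_0}(1+O(\e))$. On the rest of $\Omega$, $Y$ is bounded and
$e^{f-U}\le e^{CR-R^2/C}$. That region contributes $o(\e^2)$. By \eqref{neg},
$\int_\Omega Yp_0\,dx<0$ for small $\e$. Now \eqref{identity} yields
\[
\frac d{dt}\Big|_{t=0}\cI(p_t\|\pi)>-2\lambda_\e\,\cI(p_0\|\pi).
\]
So \eqref{decay} fails with the constant $\lambda_\e$.
\end{proof}

\subsection{An explicit family of modes}\label{family}
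Write $w=(y,z)\in\R\times\R^{d-2}$. Take $K=\operatorname{diag}(1,\sigma^{-2}\Id)$ with
$\sigma>0$, and put $Z=z/\sigma$. Under $\E$, the vector $(y,Z)$ is standard Gaussian. Let
\[
H_2=y^2-1,\qquad H_3=y^3-3y,\qquad S=|Z|^2-(d-2).
\]
If $d=2$, then $z$ is absent and $S=0$. The polynomials $1,y,H_2,H_3,S,yS$ are orthogonal,
with squared norms $1,1,2,6,2(d-2),2(d-2)$.

For $a>0$ and a small $\nu\in\mathbb C\setminus\{0\}$, set
\[
\mu=2a\nu,\quad q=a^2(1-2\nu),\quad k=\frac3{2(3+q\nu)},\quad
\vartheta=\frac1\nu-1+q,\quad P=kH_3+yS .
\]
In all our uses $3+q\nu$ stays away from zero. Define
\[
\hat\Xi=-2\Big(1+k\nu H_2-\frac Sq,\ \Big(\nu+\frac1q\Big)yz\Big)\in
\mathbb C\times\mathbb C^{d-2}.
\]
We have $\delta(1,0)=-y$, $\delta(H_2,0)=-H_3$ and $\delta(S,0)=\delta(0,yz)=-yS$.
Together with $a-\mu=q/a$, this gives
\begin{equation}\label{amp}
\begin{gathered}
\hat g=2(y+\nu P),\qquad \hat F=\frac y\nu+P,\qquad
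\hat\xi=-\frac2a\big(q+qk\nu H_2-S,\ \sigma(1+q\nu)yZ\big),\\
K^{-1/2}\hat c=\big(\vartheta+\tfrac12H_2-\nu yP,\ (y-\nu P)Z+\sigma^2(1+q\nu)yZ\big).
\end{gathered}
\end{equation}
For instance, the first component of $\hat c$ is
\[
\big(\nu^{-1}+3kH_2+S\big)-\big(1+H_2+\nu yP\big)+\big(q+qk\nu H_2-S\big),
\]
and $k(3+q\nu)=3/2$. The terms of $\hat\Xi$ containing $1/q$ leave $\hat g$ unchanged. Their
purpose is to cancel $S$ in this sum.

\subsection{Main proof}
\begin{proof}[Proof of Theorem \ref{thm1}]
Take $\nu$ real and small, so that $a\ne2\mu$, and let
\[
\hat\psi=-\vartheta y-\tfrac16H_3-\tfrac12y|z|^2 .
\]
Let $\sigma\to0$ with $a,\nu$ fixed. By \eqref{amp}, the four expressions squared in
$\mathcal Q$ converge as polynomials in $(y,Z)$:
\begin{equation}\label{four}
\begin{aligned}
\mu^2\hat\psi&\to-4a^2\nu^2\big(\vartheta y+\tfrac16H_3\big),\\
\mu\nabla\hat\psi-\tfrac14\hat\xi&\to
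\Big(a\big(\nu-\tfrac32-2q\nu\big)+a\nu\big(\tfrac k2(1-2\nu)-1\big)H_2-\frac S{2a},\ 0\Big),\\
\nabla^2\hat\psi+\tfrac12\hat g\,\Id&\to\nu P\,\Id,\\
K^{-1/2}(\hat c+K\nabla\hat\psi)&\to-\nu P\,(y,Z).
\end{aligned}
\end{equation}
Let $\mathcal Q_0$ and $X_0$ be the limits of $\mathcal Q$ and $\E|\hat\xi|^2$. By Lemma
\ref{lem1}, a pair is not valid if $\mathcal Q_0<0$ for some $a,\nu$.

\emph{Parts (i) and (iii).} Let $\nu\uparrow0$, and choose
\[
a^2=\frac{\nu-3/2}{2\nu(1-2\nu)}>0,\qquad\text{so that}\qquad 2q\nu=\nu-\frac32 .
\]
Then $a\to\infty$, $a\nu\to0$, $a^2\nu\to-\frac34$, $\nu\vartheta\to\frac14$ and
$k\to\frac23$. The first limit in \eqref{four} tends to $\frac34y$, and the other three tend
to zero. Moreover $\E\hat g^2\to4$ and $X_0\ge4q^2/a^2\to\infty$. Hence
\[
\mathcal Q_0=\frac9{16}+4\beta-(d-1)+\Big(\alpha-\frac18\Big)X_0+o(1).
\]
This is eventually negative if $\alpha<\frac18$. It is also eventually negative if
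$\alpha=\frac18$ and $\beta<\frac{d-1}4-\frac9{64}$.

\emph{Part (ii).} Here $S=0$. Let $a=\nu\downarrow0$. All four limits in \eqref{four} tend
to zero, $X_0=O(a^2)$, and $\E\hat g^2\to4$. So $\mathcal Q_0\to4\beta-1$ for every
$\alpha$, and validity forces $\beta\ge\frac14$. It forces $\alpha\ge\frac18$ by (i).
Conversely, these two inequalities give $\fR_{\alpha,\beta}\preceq\fR$. Then \eqref{decay}
follows from \eqref{identity} and Gronwall's inequality, as in \cite{FL}.
\end{proof}

\section{Failure of the log-Sobolev bound}\label{sec4}
A mode with imaginary $\mu$ is periodic in $s$. We use it to make the tensor uniformly
positive along an arbitrarily long tube, on which $\pi$ decays only exponentially.

\begin{lemma}\label{lem2}
Suppose that a mode with $\mu\in i\R$ satisfies
\[
\mathcal L:=\E\Big[|\hat F|^2-|K^{-1/2}\hat c|^2-\alpha|\hat\xi|^2-\beta|\hat g|^2\Big]>0 .
\]
Then there are systems with $\fR_{\alpha,\beta}\succeq\Id$ and $\rho(\pi)$ arbitrarily small.
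\end{lemma}

\begin{proof}
After a cutoff as in Lemma \ref{lem1}, we may assume that $\hat\Xi$ has compact support in a
ball $D=\{|w|<r\}$.

\emph{Step 1: correctors on $\R\times D$.} Take
\[
V=as,\qquad \Phi=\operatorname{Re}\big(\mu^{-1}e^{\mu s}\hat F\big),\qquad
\Xi_1=\operatorname{Re}\big(e^{\mu s}\hat\Xi\big).
\]
Then $\Phi_{ss}=ag$. The function $M_*=M+K^{-1}c\cdot c$ is periodic in $s$. Let
$\overline M(w)$ be its average over a period. The term $a\Phi g=\Phi\Phi_{ss}$ has average
$-\frac12|\hat F|^2$, and $\Phi_sg=\Phi_s\Phi_{ss}/a$ has average zero. Hence
$\E\overline M=-\mathcal L/2$. Since $\overline M$ is supported in $D$,
\[
\ell:=-\frac{\int_D\overline Me^{-W}dw}{\int_De^{-W}dw}>0 .
\]
The function $\overline M+\ell$ has weighted mean zero on $D$. So the equation
$\delta\nabla u=-(\overline M+\ell)/a$ has a solution $u\in C^\infty(\overline D)$ with
vanishing normal derivative. Put $\Xi_2=\nabla u$. Let $\Psi$ be the periodic solution of
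$\Psi_{ss}=M_*-\overline M$ with zero average. Then
\begin{equation}\label{cell}
\Psi_{ss}-ag_2-M-K^{-1}c\cdot c=\ell\qquad\text{on }\R\times\overline D .
\end{equation}

\emph{Step 2: closing the tube.} Fix a smooth nondecreasing $\eta$ with $\eta=0$ on
$(-\infty,\frac12]$ and $\eta=1$ on $[1,\infty)$. For $T\ge1$, let
$\tau(s)=\operatorname{dist}(s,[0,T])$. Redefine $V$ by
\[
V=as\ \text{ on }[0,T],\qquad V''=\eta(\tau).
\]
Multiply $\Phi,\Psi,\Xi_1,\Xi_2$ by $1-\eta(\tau-1)$. This factor equals $1$ for
$\tau\le\frac32$ and $0$ for $\tau\ge2$. Define $U$ and $\gamma$ by \eqref{ansatz} with the
new $V$. By periodicity, all error terms below are uniform in $T$.

Where $\tau\ge1$, we have $\fR_{\alpha,\beta}=\operatorname{diag}(1,K)+O(\e)$. Where
$\tau\le1$, monotonicity of $\eta$ gives $|V'-a|\le V''\le1$. In this region $g$ and $g_2$
are as in Step 1, while $\xi$, $M$ and $c$ change by $O(V'')$. By \eqref{blocks} and
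\eqref{cell}, the Schur complement of the $ww$ block in
$\fR_{\alpha,\beta}-\frac12\ell\e^2\Id$ equals
\[
V''\big(1+O(\e)\big)+\tfrac12\ell\e^2+O(\e^3).
\]
The $ww$ block itself is $K+O(\e)$. We can therefore fix $\e>0$, independently of $T$, such
that
\[
\fR_{\alpha,\beta}\succeq\lambda_0\Id\ \text{ on }\R\times\overline D,\qquad
\lambda_0=\tfrac12\ell\e^2 .
\]

Let $\Lambda(s)$ vanish on $[0,T]$ and satisfy $\Lambda''=\eta(\tau-2)$. The set
\[
\Omega_T=\{|w|^2+\Lambda(s)<r^2\}\subset\R\times D
\]
is bounded, smooth and convex. It coincides with the cylinder where $\tau\le\frac52$. On
$\R\times\partial D$, the $w$ component of $\gamma$ is a multiple of $\nabla u$, which is
tangent to $\partial D$. Also $\gamma=0$ where $\tau\ge2$. So $(\Omega_T,U,\gamma)$ is a
system.

\emph{Step 3: the log-Sobolev constant.} We have $|U-V|\le C$ on $\Omega_T$, with $C$
independent of $T$. Hence the slab $A=(T-1,T)\times D$ satisfies $\pi(A)\le Ce^{-aT}$ and
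$\sup_A\pi\le C\inf_A\pi$. Fix a nonzero $\chi\in C_c^\infty(-1,0)$, and let
$p\propto\chi(s-T)^2\pi$. Then $\cI(p\|\pi)\le C$. Since $p$ is supported in $A$, Jensen's
inequality gives
\[
\KL(p\|\pi)\ge-\log\pi(A)\ge aT-C .
\]
So $\rho(\pi)=O(1/T)$, while $\lambda_0$ does not depend on $T$.

Finally, replace $\Omega_T$, $U(x)$, $\gamma(x)$ by $\Omega_T/L$, $U(Lx)$, $L\gamma(Lx)$.
This multiplies both the tensor and $\rho(\pi)$ by $L^2$. Take $L^2=1/\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Use the modes of Section \ref{family}, with $a$ as in \eqref{threshold} and $\nu=i\omega$.
Let $\sigma\to0$ and then $\omega\downarrow0$. In this limit $q\to a^2$ and $k\to\frac12$.
Moreover
\[
|\vartheta|^2=(a^2-1)^2+(\omega^{-1}+2a^2\omega)^2=\omega^{-2}+(1+a^2)^2+o(1).
\]
Since $\E H_2=\E[yP]=0$, the large terms $y/\nu$ and $\vartheta$ in \eqref{amp} produce no
cross terms. We obtain
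\begin{align*}
\E|\hat F|^2&=\omega^{-2}+\tfrac32+2(d-2)+o(1),\\
\E|K^{-1/2}\hat c|^2&=\omega^{-2}+(1+a^2)^2+\tfrac12+(d-2)+o(1),\\
\E|\hat\xi|^2&=4a^2+8(d-2)a^{-2}+o(1),\qquad \E|\hat g|^2=4+o(1).
\end{align*}
Therefore
\[
\mathcal L\to d-1-(1+a^2)^2-\alpha\Big(4a^2+\frac{8(d-2)}{a^2}\Big)-4\beta>0,
\]
and Lemma \ref{lem2} applies.

In cases (i) and (ii), condition \eqref{threshold} holds for small $a$. In case (iii), take
$a^2=d^{1/3}$. Then $1+(1+a^2)^2\le5d^{2/3}$ and $4a^2+8(d-2)a^{-2}\le12d^{2/3}$.
\end{proof}

\section{Non-reversible Gaussian isoperimetry}\label{sec5}
By Theorem \ref{thm1}(i), Corollary \ref{cor} cannot be proved through \eqref{decay}. We
integrate the tensor over an isoperimetric hypersurface instead.

We use the following facts from geometric measure theory, which need no curvature
assumption; see \cite[Theorem 2.3, Corollary 2.5 and Section 2.4]{Mi}. Let $\Omega$ be
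bounded, smooth and convex, and let $\pi$ be smooth and positive on $\overline\Omega$. For
each $v\in(0,1)$, some open set $E$ minimizes $\Per$ among sets of measure $v$ and has these
properties.
\begin{itemize}
\item[(a)] Up to an $\mathcal H^{d-1}$-null set, $\overline{\partial E\cap\Omega}$ is a
smooth embedded hypersurface $\Sigma\subset\Omega$, and $\Per(E)=\int_\Sigma\pi$.
\item[(b)] Let $n$ be the outer normal of $E$, and let $H=\operatorname{div}_\Sigma n$ be the
sum of the principal curvatures. Then $h:=H-\nabla U\cdot n$ is constant on $\Sigma$.
\item[(c)] For $x\in\Omega\setminus\partial E$, every nearest point to $x$ in
$\overline{\partial E\cap\Omega}$ lies in $\Sigma$.
\end{itemize}
Property (c) uses convexity. Nearest points are regular, and the regular part meets
$\partial\Omega$ orthogonally, so a nearest point cannot lie on $\partial\Omega$. Integrals
over $\Sigma$ are taken with respect to $\mathcal H^{d-1}$. By (b), $H$ is bounded.

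\begin{lemma}\label{lem3}
Under condition \eqref{C}, such a minimizer satisfies
\[
\int_\Sigma\Big(\nabla^2U(n,n)+\frac{H^2}{d-1}\Big)\pi\ge\lambda\Per(E).
\]
\end{lemma}

\begin{proof}
Evaluate \eqref{C} on $n$, and substitute $\nabla U\cdot n=H-h$. This gives
\begin{equation}\label{key}
\nabla^2U(n,n)+\frac{H^2}{d-1}\ge\lambda
+\frac1{d-1}\Big(H+\frac{d-1}2\,\gamma\cdot n\Big)^2-h\,\gamma\cdot n+\nabla\zeta(n,n).
\end{equation}
It suffices to show that the last two terms integrate to zero. By \eqref{div} and the
Gauss--Green formula,
\[
\int_\Sigma(\gamma\cdot n)\pi=\int_E\nabla\cdot(\pi\gamma)\,dx=0,
\]
and $h$ is constant. Next, the flow $\varphi_t$ of $\zeta$ consists of diffeomorphisms of
$\overline\Omega$ that preserve the measure $\pi$. So $t\mapsto\Per(\varphi_t(E))$ is minimal
at $t=0$. The first variation formula gives
\[
0=\int_\Sigma\big(\nabla\cdot\zeta-\nabla\zeta(n,n)-\nabla U\cdot\zeta\big)\pi
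=-\int_\Sigma\nabla\zeta(n,n)\,\pi .\qedhere
\]
\end{proof}

Only the normal component of $\gamma$ enters \eqref{key}. This is why no transverse term is
needed.

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\kappa$ be the infimum of $\Per(E)/\mathcal U(\pi(E))$ over sets with $0<\pi(E)<1$. We
must show that $\kappa^2\ge\lambda$. The relative isoperimetric inequality in $\Omega$ gives
\[
\Per(E)\ge C^{-1}\min\{\pi(E),1-\pi(E)\}^{(d-1)/d}.
\]
On the other hand, $\mathcal U(v)=\mathcal U(1-v)=O(v\sqrt{\log(1/v)})$ as $v\to0$. Hence
$\kappa>0$, and along a minimizing sequence $\pi(E)$ stays away from $0$ and $1$. By
compactness in $BV$, the infimum is attained. We may take the minimizer $E$ to satisfy
(a)--(c). Write $\pi(E)=G(r)$, so that $\Per(E)=\kappa G'(r)$.

For $A\subset\Omega$, let $A^t$ be its open $t$-neighborhood in $\Omega$. By the coarea
formula and the definition of $\kappa$, we have
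$\frac d{dt}\pi(A^t)\ge\kappa\,\mathcal U(\pi(A^t))$ for almost every $t>0$. Put
$E_*=\Omega\setminus\overline E$ and $j(t)=\kappa G'(r+\kappa t)$. Integrating the
differential inequality for $A=E$ and $A=E_*$ gives
\begin{equation}\label{lower}
\pi(E^t)-\pi(E)\ge\int_0^tj,\qquad \pi(E_*^t)-\pi(E_*)\ge\int_{-t}^0j .
\end{equation}

Extend $\pi$ smoothly and positively to a neighborhood of $\overline\Omega$. Since $H$ is
bounded, the function
\[
J(t)=\int_\Sigma\Big(1+\frac{tH}{d-1}\Big)^{d-1}\pi(x+tn)
\]
is smooth near $t=0$, with a positive integrand. By (c), a point of $E_*$ at distance $t$
from $E$ has the form $x+tn(x)$ with $x\in\Sigma$. Because $x$ is a nearest point, its
principal curvatures $k_i$ satisfy $1+tk_i\ge0$. The Jacobian of the normal map there is
\[
\prod_{i=1}^{d-1}(1+tk_i)\le\Big(1+\frac{tH}{d-1}\Big)^{d-1}.
\]
The same holds inside $E$, with $t<0$. By the area formula, for small $t>0$, the left sides
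of \eqref{lower} are at most $\int_0^tJ$ and $\int_{-t}^0J$ respectively. Thus
\[
\int_0^t(J-j)\ge0,\qquad\int_{-t}^0(J-j)\ge0,\qquad J(0)=j(0)=\Per(E).
\]
Taylor expansion forces $J'(0)=j'(0)$ and $J''(0)\ge j''(0)$. Now
$j'(0)=-\kappa r\Per(E)$ and $J'(0)=h\Per(E)$, so $h=-\kappa r$. By Lemma \ref{lem3},
\[
(h^2-\kappa^2)\Per(E)=j''(0)\le J''(0)
=\int_\Sigma\Big(h^2-\frac{H^2}{d-1}-\nabla^2U(n,n)\Big)\pi\le(h^2-\lambda)\Per(E).
\]
Hence $\kappa^2\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
An absolutely continuous probability measure satisfying \eqref{iso} also satisfies Bobkov's
inequality
\[
\mathcal U\Big(\int u\,d\pi\Big)\le\int\sqrt{\mathcal U(u)^2+\lambda^{-1}|\nabla u|^2}\,d\pi
\]
for Lipschitz $u$ with values in $[0,1]$; see \cite{BM}. By an observation of Beckner, this
inequality implies $\rho(\pi)\ge\lambda$; see \cite[Section 8.5]{BGL}. Along \eqref{FPE},
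condition \eqref{div} gives $\frac d{dt}\KL=-\cI\le-2\lambda\KL$. Gronwall's inequality
completes the proof.
\end{proof}

\section{Examples}\label{sec6}
The first example shows that Theorem \ref{thm2}, already with $\zeta=0$, covers densities
that are not log-concave. Using a drift to repair a local lack of convexity is an idea of
\cite{AC,ACJ}.

\begin{example}
Let $\Omega$ be the unit ball, $x=(s,w)$, and $U_0=s+|x|^4+|w|^2$. Then
$\nabla^2U_0(x)(v,v)\ge0$. For unit $v$, equality holds only at $x=0$, $v=\pm e_1$. Choose
$\chi\in C_c^\infty(\Omega)$ equal to $x_2$ near the origin, and put
\[
U=U_0-\frac\e4s^2,\qquad \gamma=\e\,e^{U}(-\partial_2\chi,\partial_1\chi,0,\dots,0).
\]
This is a system, and $U_{ss}(0)=-\e/2<0$. We have
$\fR_{0,(d-1)/4}=\nabla^2U_0+\e\,\fR'+O(\e^2)$, where $\fR'$ is smooth and
$\fR'(0)(e_1,e_1)=-\frac12+1=\frac12$. Near $(x,v)=(0,\pm e_1)$ we have $\fR'(v,v)\ge\frac13$.
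Elsewhere on $\overline\Omega\times\mathbb S^{d-1}$, the quantity $\nabla^2U_0(v,v)$ is
bounded below by a positive constant. So for small $\e>0$, inequality \eqref{iso} holds with
$\lambda=\e/4$.
\end{example}

\begin{example}
Apply Theorem \ref{thm1}(i) to the pair $(0,\frac{d-1}4)$. In every dimension $d\ge2$ it
gives a system and a constant $\lambda>0$ with $\fR_{0,(d-1)/4}\succeq\lambda\Id$, for which
\eqref{decay} fails. In particular $\fR\not\succeq\lambda\Id$. By Theorem \ref{thm2} and
Corollary \ref{cor}, this system still satisfies \eqref{iso}, and its relative entropy
contracts at rate $2\lambda$. Hence, for a given drift and a given $\lambda$, condition
\eqref{C} is strictly weaker than the condition of \cite{FL}.
\end{example}

\section*{Appendix: The dissipation identity on a convex domain}
Identity \eqref{identity} is the computation of \cite{FL} with the boundary term kept. We
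include it to fix the signs. Let $\tilde L=\Delta-\nabla U\cdot\nabla$ and
$f=\log(p/\pi)$. Since $\partial_{\mathsf n}f=0$, integration by parts gives
\[
-\frac12\frac d{dt}\cI(p\|\pi)=\int_\Omega\Big(\tilde Lf+\frac12|\nabla f|^2\Big)\partial_tp\,dx .
\]
By Bochner's formula, the part $\nabla\cdot(p\nabla f)$ of $\partial_tp$ contributes
\[
\int_\Omega\Big(\|\nabla^2f\|_{\mathrm F}^2+\nabla^2U(\nabla f,\nabla f)\Big)p\,dx
-\frac12\int_{\partial\Omega}\partial_{\mathsf n}|\nabla f|^2\,p\,d\mathcal H^{d-1}.
\]
Differentiating $\nabla f\cdot\mathsf n=0$ along the tangent vector $\nabla f$ shows that
$\partial_{\mathsf n}|\nabla f|^2=-2\,\mathrm{II}(\nabla f,\nabla f)$. By \eqref{div}, the
part $\nabla\cdot(p\gamma)=p\,\gamma\cdot\nabla f$ contributes
\[
\int_\Omega\Big((\gamma\cdot\nabla f)\tilde Lf-\nabla^2f(\gamma,\nabla f)\Big)p\,dx
=\int_\Omega\Big(\operatorname{tr}(\Theta\nabla^2f)
-(\nabla U\cdot\nabla f)(\gamma\cdot\nabla f)\Big)p\,dx,
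\]
where $\Theta=(\gamma\cdot\nabla f)\Id-\frac12(\gamma\otimes\nabla f+\nabla f\otimes\gamma)$.
Finally, $\Hs f=\nabla^2f+\frac12\Theta$ and
\[
\frac14\|\Theta\|_{\mathrm F}^2
=\frac18\Big(|\gamma|^2|\nabla f|^2-(\gamma\cdot\nabla f)^2\Big)
+\frac{d-1}4(\gamma\cdot\nabla f)^2 .
\]
Adding the two contributions gives \eqref{identity}.

\end{document}
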